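# Distributed Optimization over Packet-Dropping Networks: The Exact Size-Independent Rate of Quantized Span Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study smooth strongly convex distributed optimization when each link delivers each packet independently with probability $p$. We consider span algorithms, in which every broadcast is a fresh unbiased quantization, with relative variance at most $\omega$, of a vector in the sender's linear span. The convergence exponent is**

$$\rho=\max\left\{1,\ \frac{\ln(1+1/\omega)}{\ln(1/p)}\right\}.$$

**On a single link with no return path, the worst-case mean squared error after $T$ rounds is $\Omega(T^{-\rho})$. The same bound holds on a strongly connected star with at least order $T^2\ln T$ agents, even if all losses are known in advance. Conversely, a linear algorithm without acknowledgments attains $\mathcal O(T^{-\rho})$ on every known strongly connected graph, with a constant that depends on the graph only through its diameter. Hence, among size-independent guarantees, the rate $T^{-1}$ is optimal exactly when $p\le\omega/(1+\omega)$. If packets may also be repeated verbatim, the best error achievable with high probability on the single link is $\exp(-\Theta(T/\ln T))$, and we find the constant in the exponent.**

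## I. Introduction

Agents that optimize over a network usually have to compress their messages. Error feedback removes the resulting noise: the sender knows its own quantization errors and corrects them in later messages. Reisizadeh, Touri, and Mohajer [1] used this mechanism to obtain an $\mathcal O(T^{-1})$ rate for strongly convex costs over time-varying networks. In their model only the mixing weights vary. Every quantized increment reaches every out-neighbor, including neighbors whose current weight is zero. If an inactive link loses its packet, the sender still knows its errors, but it no longer knows which of them need correcting. We ask whether the rate $T^{-1}$ survives such losses, and how far it can be improved.

**Related Works.** The algorithm of [1] builds on [3] and improves the $\mathcal O(T^{-1/2})$ rate obtained without feedback in [2]. When all packets arrive over a fixed graph, compressed methods can converge geometrically [4], [5]. Lower bounds for span algorithms are known for time-varying graphs with exact messages [6], [7], and for compression over reliable links [8]. For smooth strongly convex costs, these bounds decay geometrically. Algorithms for unreliable links have been analyzed with exact messages [9], with compression [10], and with retransmission of quantized packets [11].

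The closest model is that of Dey, Chiuso, and Schenato [12], whose transmitter also knows the quantization noise but not the losses. For scalar remote estimation, they find a critical loss probability above which sending the state is better than sending the innovation. Error feedback is also closely related to the Schalkwijk–Kailath scheme [13]. Linear feedback codes lose all positive rates when the feedback is noisy [14], and in the limit of many receivers with independent Gaussian noises [15]. To our knowledge, the optimal exponent under packet loss has not been determined before, even for one link.

**Contributions.** We prove an $\Omega(T^{-\rho})$ lower bound for span algorithms with unlimited memory, on a one-way link and on large strongly connected stars. The main tool is a trace inequality showing that a fractional power of the receiver's precision grows at most linearly in expectation. We match the bound, without logarithmic factors, by running error feedback along the branches of a tree. The same inequality shows that verbatim retransmission does not restore geometric convergence on the one-way link.

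**Notation and Basic Terminology.** Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. For a matrix $X$ with rows $\mathbf x_i$ and a positive stochastic vector $\mathbf r$, put $\|X\|_{\mathbf r}^2=\sum_i r_i\|\mathbf x_i\|^2$. For a random vector, put $\|\mathbf x\|_{L^2}=(\mathbb E\|\mathbf x\|^2)^{1/2}$. We identify a symmetric matrix $J$ with its quadratic form $J(x)$. Throughout, $p\in(0,1)$, $\omega>0$, and

$$\beta:=1+\frac1\omega,\qquad \rho:=\max\left\{1,\frac{\ln\beta}{\ln(1/p)}\right\}.\tag{1}$$

In particular, $p\le\beta^{-1/\rho}$.

## II. Problem Setup and Main Results

### A. Problem Setup

The agents are the vertices of a directed graph $([n],\mathcal E)$. Agent $i$ holds a cost $f_i:\mathbb R^d\to\mathbb R$, and the agents seek the minimizer $\mathbf x^\star$ of $f=\sum_i r_if_i$.

In round $t\ge1$, agent $j$ chooses a message $\mathbf m_j(t)$ and broadcasts the packet

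$$\mathbf y_j(t)=Q(\mathbf m_j(t)).$$

The sender keeps a copy. An out-neighbor $i$ receives the packet if the link $(j,i)$ is up in that round. Afterwards, agent $i$ reports an estimate $\mathbf x_i(t)$, the $i$th row of $X(t)$.

Let $V_i(t)$ be the smallest subspace that is closed under $\nabla f_i$ and contains all packets sent or received by agent $i$ in rounds $1,\dots,t$. We use the following classes of algorithms.

- In a **span algorithm**, $\mathbf m_i(t)\in V_i(t-1)$ and $\mathbf x_i(t)\in V_i(t)$. Subject to this, both are arbitrary measurable functions of the agent's information.
- A **linear algorithm** is a span algorithm in which every message, gradient query, and estimate is a linear combination of stored gradients and packets. The scalar coefficients may depend on the time, the agent, and link states, but not on the values of the vectors.
- An algorithm is **unacknowledged** if each agent observes only the past and present states of its own incoming links.

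The methods of [1]–[4], started at zero, are linear.

### B. Assumptions

*Assumption 1 (**Quantizer Assumption**):* For every $\mathbf x\in\mathbb R^d$,

$$\mathbb E[Q(\mathbf x)]=\mathbf x,\qquad \mathbb E\|Q(\mathbf x)-\mathbf x\|^2\le\omega\|\mathbf x\|^2.\tag{2}$$

Each call to $Q$ uses a fresh independent random draw.

This is the quantizer assumption of [1], with any $\omega>0$ allowed.

*Example 1:* Two quantizers satisfy (2) with equality. Random sparsification keeps $k$ uniformly chosen coordinates and multiplies them by $d/k$, so that $\omega=d/k-1$. The second is

$$Q_0(\mathbf x)=\mathbf x+\sqrt\omega\,\|\mathbf x\|\,\mathbf z,$$

where $\mathbf z$ is uniform on the $2d$ signed coordinate vectors.

*Assumption 2 (**Link Assumption**):* Each link is up in each round with probability $p$. These events are mutually independent and independent of the quantizer draws.

*Assumption 3 (**Objective Function Assumption**):* Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and

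$$R=\|\mathbf x^\star\|+\frac1L\sum_i r_i\|\nabla f_i(\mathbf x^\star)\|.$$

*Remark 1:* Assumption 2 replaces both the lossless broadcast and the conditions on the weight matrices in [1]. If $([n],\mathcal E)$ is strongly connected, the graphs of the first $T$ rounds are $B$-connected with probability at least $1-|\mathcal E|T(1-p)^B$.

### C. Main Results and Discussion

Assumptions 1–3 are in force from now on.

**Lower Bounds.** Let $\mathbf u$ be the first coordinate vector of $\mathbb R^d$. All our lower bounds use the instance

$$f_1(\mathbf x)=\tfrac12\|\mathbf x-2\mathbf u\|^2,\quad r_1=\tfrac12,\qquad f_i(\mathbf x)=\tfrac12\|\mathbf x\|^2,\quad r_i=\tfrac1{2(n-1)}\quad(i\ge2).\tag{3}$$

Here $\mathbf x^\star=\mathbf u$, $\kappa=1$, and $R=2$. Each bound holds in both of the following cases.

- **Case A:** the algorithm is linear, $d$ is arbitrary, and $Q$ is any quantizer with equality in (2) for all $\mathbf x$.
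- **Case B:** the algorithm is any span algorithm, $Q=Q_0$, and $d\ge(nT+1)^2$.

*Theorem 1:* Let $n=2$ and $\mathcal E=\{(1,2)\}$. In Cases A and B, every unacknowledged algorithm for (3) satisfies

$$\mathbb E\|\mathbf x_2(T)-\mathbf x^\star\|^2\ge\tfrac12(T+1)^{-\rho}.$$

*Remark 2:* Either imperfection alone permits geometric convergence on this instance. Exact messages give error $(1-p)^T$, and error feedback over a reliable link gives $\beta^{-T}$.

In a large network, the bound survives return links and complete knowledge of the losses.

*Theorem 2:* There is an absolute constant $C_0$ with the following property. Let the graph be the bidirectional star with hub $1$, and let $n-1\ge C_0T^2\ln(2T)$. In Cases A and B, every algorithm for (3) satisfies

$$\mathbb E\|X(T)-\mathbf 1\mathbf x^\star\|_{\mathbf r}^2\ge\tfrac18\,\big(4(T+1)\big)^{-\rho},$$

even if every agent knows all past and future link states.

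**A Matching Algorithm.** The exponent $\rho$ can be attained for general costs.

*Theorem 3:* Let the graph be strongly connected with diameter at most $D$. Suppose that the graph and $p,\omega,\mu,L,\mathbf r$ are known. There is an unacknowledged linear algorithm such that, for all $T\ge1$,

$$\mathbb E\|X(T)-\mathbf 1\mathbf x^\star\|_{\mathbf r}^2\le C R^2\,T^{-\rho},$$

where $C$ depends only on $p,\omega,\kappa$, and $D$.

*Corollary 1:* Fix $p,\omega,\kappa$, and $D\ge2$. Consider guarantees $\mathbb E\|X(T)-\mathbf 1\mathbf x^\star\|_{\mathbf r}^2\le\varepsilon(T)R^2$ that hold for all $n,d,\mathbf r$, all strongly connected graphs of diameter at most $D$, and all admissible quantizers and costs. The best such guarantee for span algorithms, with or without acknowledgments, is $\varepsilon(T)=\Theta(T^{-\rho})$.

*Remark 3:* If $p\le\omega/(1+\omega)$, then $\rho=1$. The rate of [1] is then optimal in the sense of Corollary 1, and our algorithm attains it without feeding back any quantization error. If $p>\omega/(1+\omega)$, feedback gives a strictly better exponent, but the exponent is finite for every $p<1$.

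*Remark 4:* Theorem 2 needs $n$ to grow with $T$. With acknowledgments, the hub can serve the leaves in turn, running one feedback loop for each and advancing it only after a delivery. On (3), this gives error at most $(1-p/(1+\omega))^{\lfloor T/(n-1)\rfloor}$. We do not determine the optimal rate of unacknowledged linear algorithms on a *fixed* strongly connected graph as $T\to\infty$. In that regime we prove only the upper bound.

**Verbatim Retransmission.** A sender could also repeat a stored packet without quantizing it again. This helps, but convergence remains slower than geometric.

*Theorem 4:* In the setting of Theorem 1, allow agent 1 to use any round to repeat an earlier packet unchanged. In Case A, the repetition schedule is fixed in advance. Let $\psi(T)$ be the mean squared error of agent 2 conditioned on the link states, and let $\Lambda=\ln\beta\cdot\ln\frac1{1-p}$. For every $\epsilon\in(0,1)$ and all $T\ge T_0(p,\omega,\epsilon)$:

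(a) every algorithm has $\psi(T)\ge e^{-(1+\epsilon)\Lambda T/\ln T}$ with probability at least $1-\epsilon$;

(b) some linear algorithm has $\psi(T)\le e^{-(1-\epsilon)\Lambda T/\ln T}$ with probability at least $1-\epsilon$.

*Remark 5:* These bounds concern algorithms that use the quantizer as a black box. They do not cover erasure coding of the bits of a packet, or decoders that leave the span, such as modulo decoders [16].

## III. Proofs and Discussions

We begin with the inequality behind all the lower bounds. The matrices $J^+$ and $J^-$ below will correspond to a delivered and a lost packet.

*Lemma 1:* Let $J$ be positive definite on $\mathbb R^k\times\mathbb R$, and let $a\in\mathbb R^k$ satisfy $\|a\|^2\le1/\omega$. Define quadratic forms on $\mathbb R^k$ by

$$J^+(x)=J(x,-\langle a,x\rangle),\qquad J^-(x)=\min_{z\in\mathbb R}J(x,z).$$

Then, for every $q\in(0,1]$,

$$0\le\operatorname{tr}[(J^+)^q]-\operatorname{tr}[(J^-)^q]\le\beta^q\Big(\operatorname{tr}[J^q]-\operatorname{tr}[(J^-)^q]\Big).\tag{4}$$

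*Proof of Lemma 1:* By continuity, we may assume $q<1$. Completing the square in $z$ gives $J=K+ww^\top$, where $K=J^-\oplus0$ and $w\in\mathbb R^{k+1}$. Let $Ex=(x,-\langle a,x\rangle)$. Then

$$J^+=J^-+(E^\top w)(E^\top w)^\top,\qquad K(Ex)=J^-(x),\qquad\|Ex\|^2\le\beta\|x\|^2.$$

For $\lambda>0$, put

$$h(\lambda)=w^\top(K+\lambda I)^{-1}w,\qquad h^+(\lambda)=w^\top E(J^-+\lambda I)^{-1}E^\top w.$$

For positive definite $P$, we have $b^\top P^{-1}b=\max_{x\ne0}\langle b,x\rangle^2/P(x)$. Therefore

$$h^+(\lambda)=\max_{x\neq0}\frac{\langle w,Ex\rangle^2}{J^-(x)+\lambda\|x\|^2}\le\max_{x\neq0}\frac{\langle w,Ex\rangle^2}{K(Ex)+(\lambda/\beta)\|Ex\|^2}\le h(\lambda/\beta).\tag{5}$$

A change of variables shows that $s^q=c_q\int_0^\infty\ln(1+s/\lambda)\lambda^{q-1}d\lambda$ for all $s\ge0$, with a constant $c_q\in(0,\infty)$. Thus every positive semidefinite $P$ satisfies

$$\operatorname{tr}[P^q]=c_q\int_0^\infty\ln\det(I+P/\lambda)\,\lambda^{q-1}d\lambda.$$

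Since $\operatorname{tr}[K^q]=\operatorname{tr}[(J^-)^q]$, the determinant formula for a rank-one update gives

$$\operatorname{tr}[(J^+)^q]-\operatorname{tr}[(J^-)^q]=c_q\int_0^\infty\ln(1+h^+(\lambda))\,\lambda^{q-1}d\lambda,$$

$$\operatorname{tr}[J^q]-\operatorname{tr}[(J^-)^q]=c_q\int_0^\infty\ln(1+h(\lambda))\,\lambda^{q-1}d\lambda.$$

The first integral is nonnegative. Applying (5) and substituting $\lambda=\beta\lambda'$ bounds it by $\beta^q$ times the second. ■

Let $e_0,\dots,e_T$ be the standard basis of $\mathbb R^{T+1}$. A *code* is a sequence $a=(a_1,\dots,a_T)$ with $a_t\in\operatorname{span}\{e_0,\dots,e_{t-1}\}$ and $\|a_t\|^2\le1/\omega$. Put $v_t=a_t+e_t$ and, for $S\subseteq[T]$,

$$\Delta_a(S)=\operatorname{dist}^2\big(e_0,\operatorname{span}\{v_t:t\in S\}\big).$$

Here $e_0$ represents the optimizer, $e_t$ the noise of round $t$, and $v_t$ the rescaled packet.

*Proposition 1:* Fix a code $a$ and $q\in(0,1]$. Let $S$ contain each $t\in[T]$ independently with probability $p_t$, and let $M$ be the number of indices with $p_t>\beta^{-q}$. Then

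$$\mathbb E\big[\Delta_a(S)^{-q}\big]\le\beta^{qM}(T+1).$$

In particular, if all $p_t=p$, then

$$\mathbb E\big[\Delta_a(S)^{-1/\rho}\big]\le T+1.\tag{6}$$

*Proof of Proposition 1:* The equation $\langle x,v_t\rangle=0$ says that $x_t=-\langle a_t,x\rangle$, which determines $x_t$ from the earlier coordinates. For $0\le t\le T$, we may therefore define

$$J_t(x_0,\dots,x_t)=\min_{x_{t+1},\dots,x_T}\big\{\|x\|^2:\ \langle x,v_s\rangle=0\text{ for all }s\in S,\ s>t\big\}.$$

This is a quadratic form with $J_t\succeq I$, and it depends on $S$ only through $S\cap\{t+1,\dots,T\}$. Also $J_T=I_{T+1}$.

The number $\Delta_a(S)$ is the squared length of the projection of $e_0$ onto $\{v_t:t\in S\}^\perp$. It is thus the maximum of $x_0^2/\|x\|^2$ on that subspace. Hence the $1\times1$ matrix $J_0$ equals $1/\Delta_a(S)$.

In the notation of Lemma 1, applied with $a_t$, we have $J_{t-1}=J_t^+$ if $t\in S$, and $J_{t-1}=J_t^-$ otherwise. The event $\{t\in S\}$ is independent of $J_t$. So (4) gives

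$$\begin{aligned}\mathbb E\big[\operatorname{tr}[J_{t-1}^q]\,\big|\,J_t\big]&\le\operatorname{tr}[(J_t^-)^q]+p_t\beta^q\Big(\operatorname{tr}[J_t^q]-\operatorname{tr}[(J_t^-)^q]\Big)\\&\le\max\{1,p_t\beta^q\}\operatorname{tr}[J_t^q].\end{aligned}$$

The last step uses $0\le\operatorname{tr}[(J_t^-)^q]\le\operatorname{tr}[J_t^q]$. Iterating from $\operatorname{tr}[J_T^q]=T+1$ proves the first claim. For (6), take $q=1/\rho$ and recall that $p\le\beta^{-1/\rho}$. ■

The next lemma extracts a code from an algorithm. Let $\mathcal L$ denote the collection of all link states. Let $S_i\subseteq[T]$ be the set of rounds in which the link $(1,i)$ is up.

*Lemma 2:* Consider (3) on the single link or on the star, in Case A or B. There are an event $\mathcal A$, determined by the quantizer draws, and a possibly random code $a$ such that $\mathbb P(\mathcal A)\ge1/2$ and

$$\mathbb E\big[\|\mathbf x_i(T)-\mathbf u\|^2\,\big|\,\mathcal L\big]\ge\mathbb E\big[\mathbf 1_{\mathcal A}\,\Delta_a(S_i)\,\big|\,\mathcal L\big]\qquad\text{for all }i\ge2.\tag{7}$$

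For an unacknowledged algorithm on the single link, $a$ is also determined by the quantizer draws.

*Proof of Lemma 2:* We first find an inner product space $\mathcal H$ in which

$$\mathbf y_j(t)=\mathbf m_j(t)+\sqrt\omega\,\|\mathbf m_j(t)\|_{\mathcal H}\,\mathbf z_j(t),\tag{8}$$

and in which $\mathbf u$ and all the $\mathbf z_j(t)$ are orthonormal.

In Case B, take $\mathcal H=\mathbb R^d$. Let $\mathcal A$ be the event that $\mathbf u$ and the $nT$ draws of $Q_0$ lie on distinct axes. Its complement has probability at most $\binom{nT+1}{2}/d\le1/2$. We work on $\mathcal A$ and put $a=0$ outside it.

In Case A, let $\mathcal A$ be the sure event and condition on $\mathcal L$, which fixes all coefficients. Let $\mathcal H$ be the space of square-integrable random vectors. The errors $\mathbf y_j(t)-\mathbf m_j(t)$, ordered by round and then by agent, are martingale differences. They are therefore orthogonal to each other and to $\mathbf u$. By equality in (2), their squared norms are $\omega\|\mathbf m_j(t)\|_{\mathcal H}^2$. Normalizing them gives (8). Whenever a message is zero in $\mathcal H$, we adjoin a new orthogonal unit vector to serve as $\mathbf z_j(t)$.

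The gradients in (3) are $\mathbf x-2\mathbf u$ and $\mathbf x$. In both cases, induction on $t$ gives two facts about spans in $\mathcal H$:

- $\mathbf m_1(t)$ lies in the span of $\mathbf u$ and the $\mathbf z_j(s)$ with $s<t$;
- for $i\ge2$, $\mathbf x_i(T)$ lies in the span of $\{\mathbf y_1(t):t\in S_i\}\cup\{\mathbf z_i(t):t\le T\}$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf u,\mathbf z_1(1),\dots,\mathbf z_1(T)$, and identify these vectors with $e_0,\dots,e_T$. Define

$$a_t=\frac{\Pi\mathbf m_1(t)}{\sqrt\omega\,\|\mathbf m_1(t)\|_{\mathcal H}},$$

with $a_t=0$ for a zero message. By the first fact, $a$ is a code. By (8), $\Pi\mathbf y_1(t)$ is a multiple of $v_t$. The second fact then gives $\Pi\mathbf x_i(T)\in\operatorname{span}\{v_t:t\in S_i\}$, so

$$\|\mathbf x_i(T)-\mathbf u\|_{\mathcal H}^2\ge\|\Pi\mathbf x_i(T)-e_0\|^2\ge\Delta_a(S_i).$$

This proves (7). On the single unacknowledged link, agent 1 observes nothing about $\mathcal L$, which proves the last assertion. ■

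We now construct the transmission scheme used in Theorem 3. We need Janson's inequality [17, Theorem 2.14] in the following form. Keep the elements of a finite set independently, and let $Z$ count the members of a given family of subsets that are kept entirely. Then

$$\mathbb P(Z=0)\le\exp\big(-(\mathbb EZ)^2/(2\Xi)\big).\tag{9}$$

Here $\Xi$ is the sum, over ordered pairs of intersecting members including equal ones, of the probability that both are kept.

*Proposition 2:* For every $N\ge1$, there is an unacknowledged linear scheme with at most $N$ broadcasts by which an agent holding $\mathbf x$ gives each out-neighbor an estimate $\hat{\mathbf x}$ satisfying

$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le c_0N^{-\rho}\|\mathbf x\|^2.$$

The constant $c_0$ depends only on $p$ and $\omega$.

*Proof of Proposition 2:* If $\rho=1$, the sender broadcasts $N$ independent quantizations of $\mathbf x$. The receiver divides the sum of the delivered packets by $pN$. This estimate is unbiased, with variance at most $(1+\omega)\|\mathbf x\|^2/(pN)$.

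Now let $\rho>1$, so that $\beta=p^{-\rho}$. Fix a height $k\ge1$ and put $A=4\ln(2\beta)$. Let $n_0=1$. For $\ell\in[k]$, let $n_\ell$ be the least power of two that is at least

$$\max_{1\le j\le\ell}A(k-j+1)^2p^{-j}.$$

Then $n_{\ell-1}$ divides $n_\ell$. Form a rooted tree in which each node at level $\ell-1$ has $n_\ell/n_{\ell-1}$ children. The number of nonroot nodes is

$$\sum_{\ell=1}^kn_\ell\le2A\sum_{j=1}^k(k-j+1)^3p^{-j}\le c_1p^{-k},\qquad c_1:=2A\sum_{i\ge1}i^3p^{i-1}.$$

The sender assigns the residual $\mathbf x$ to the root and visits the other nodes level by level. At a node $\nu$ with parent $\nu'$, it broadcasts $\mathbf y_\nu$ and computes a new residual:

$$\mathbf y_\nu=Q(\mathbf s_{\nu'}),\qquad\mathbf s_\nu=\mathbf s_{\nu'}-\frac{\mathbf y_\nu}{1+\omega}.\tag{10}$$

By (2),

$$\mathbb E\|\mathbf s_\nu\|^2\le\frac{\omega^2+\omega}{(1+\omega)^2}\,\mathbb E\|\mathbf s_{\nu'}\|^2=\beta^{-1}\mathbb E\|\mathbf s_{\nu'}\|^2.$$

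Call a node *complete* if all packets on its path from the root were delivered. The root is always complete. The receiver selects the first complete node $\nu$ of maximum level $H$. It outputs the sum of the packets on that path divided by $1+\omega$, which equals $\mathbf x-\mathbf s_\nu$. The selection is independent of the quantizer draws, so

$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le\mathbb E[\beta^{-H}]\,\|\mathbf x\|^2.$$

Let $Z$ count the complete nodes at level $\ell$, so that $\mathbb EZ=n_\ell p^\ell$. At most $n_\ell^2/n_j$ ordered pairs of nodes at that level have their last common ancestor at level $j$. Both nodes of such a pair are complete with probability $p^{2\ell-j}$, and their paths share a packet only if $j\ge1$. Hence

$$\frac{\Xi}{(\mathbb EZ)^2}\le\sum_{j=1}^\ell\frac1{n_jp^j}\le\frac1A\sum_{i\ge k-\ell+1}\frac1{i^2}\le\frac2{A(k-\ell+1)}.$$

By (9), $\mathbb P(H<\ell)\le(2\beta)^{-(k-\ell+1)}$. It follows that

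$$\mathbb E[\beta^{-H}]\le\beta^{-k}+\sum_{\ell=1}^k\beta^{-(\ell-1)}(2\beta)^{-(k-\ell+1)}\le2\beta^{-k}.$$

Choose the largest $k\ge1$ with $c_1p^{-k}\le N$. If there is none, put $k=0$ and output zero. In both cases $p^k<c_1/(pN)$. Since $\beta^{-k}=p^{k\rho}$, the claim holds with $c_0=2(c_1/p)^\rho$. ■

*Proof of Theorem 1:* Condition on the quantizer draws. This fixes the code and the event of Lemma 2, and leaves the distribution of $S_2$ unchanged. By (6) and the convexity of $s\mapsto s^{-\rho}$, the conditional mean of $\Delta_a(S_2)$ is at least $(T+1)^{-\rho}$. Now use (7) and $\mathbb P(\mathcal A)\ge1/2$. ■

*Proof of Theorem 2:* The code may now depend on $\mathcal L$, so we need a bound that holds for all codes at once. Put $\delta=(4(T+1))^{-\rho}$ and

$$\mathcal S_a=\{S\subseteq[T]:\Delta_a(S)<\delta\}.$$

By (6) and Markov's inequality, $\mathbb P(S_i\in\mathcal S_a)\le1/4$ for every fixed code $a$. We use two standard results.

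1. If membership in a family of sets with $m$ real parameters is decided by one polynomial inequality of degree at most $b$ in the parameters and the instance, then the family has VC dimension at most $2m\log_2(8eb)$ [18, Theorem 2.2].
2. For a family of VC dimension at most $V$, where $V\ge1$, and $N$ i.i.d. samples, the expected maximum deviation between empirical and true probabilities is at most $C'\sqrt{V/N}$, with $C'$ absolute [19, Theorem 8.3.23].

Represent $S$ by its indicator vector $\xi$. Let $\Gamma$ be the Gram matrix of $e_0,\xi_1v_1,\dots,\xi_Tv_T$ plus $\operatorname{diag}(0,1-\xi_1,\dots,1-\xi_T)$. Let $\Gamma'$ be obtained by deleting its first row and column. The $v_t$ are linearly independent, so $\det\Gamma'>0$ and $\Delta_a(S)=\det\Gamma/\det\Gamma'$.

Thus $S\in\mathcal S_a$ if and only if $\det\Gamma<\delta\det\Gamma'$. This is a polynomial inequality of degree at most $4(T+1)$ in $(a,\xi)$. A code has $T(T+1)/2$ parameters, so the family $\{\mathcal S_a\}$ has VC dimension $\mathcal O(T^2\ln(2T))$, with an absolute implied constant.

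The sets $S_2,\dots,S_n$ are i.i.d. For a sufficiently large absolute $C_0$, the quantity

$$F=\max_a\frac{|\{i\ge2:S_i\in\mathcal S_a\}|}{n-1}$$

therefore satisfies $\mathbb EF\le1/4+1/4$. Every code, however it is chosen, satisfies $\sum_{i\ge2}r_i\Delta_a(S_i)\ge\delta(1-F)/2$. Since $F$ is a function of $\mathcal L$, it is independent of $\mathcal A$. By (7),

$$\mathbb E\|X(T)-\mathbf 1\mathbf x^\star\|_{\mathbf r}^2\ge\mathbb P(\mathcal A)\cdot\frac\delta2\,(1-\mathbb EF)\ge\frac\delta8.\qquad■$$

*Proof of Theorem 3:* Fix shortest-path spanning trees directed away from and towards agent 1. Both have depth at most $D$. Set

$$\gamma=1-\frac1{2\kappa},\qquad\varepsilon_k=\frac{\gamma^k}{32D\kappa},\qquad N_k=\big\lceil(c_0/\varepsilon_k^2)^{1/\rho}\big\rceil.$$

Agent 1 maintains an iterate $\mathbf w_k$, starting from $\mathbf w_0=0$. Stage $k\ge0$ consists of $2D$ blocks of $N_k$ rounds. Each transmission occupies one block and uses Proposition 2. It therefore satisfies $\|\hat{\mathbf x}-\mathbf x\|_{L^2}\le\varepsilon_k\|\mathbf x\|_{L^2}$.

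In the first $D$ blocks, $\mathbf w_k$ is passed down the outgoing tree, one level per block. Agent $i$ obtains a copy $\mathbf w_{k,i}$, with $\mathbf w_{k,1}=\mathbf w_k$. In the remaining blocks, starting from the deepest level of the incoming tree, agent $i$ forms

$$\mathbf g_i=r_i\nabla f_i(\mathbf w_{k,i})+\sum_{j\text{ child of }i}\hat{\mathbf g}_j$$

and transmits it to its parent. Agent 1 sets $\mathbf w_{k+1}=\mathbf w_k-\mathbf g_1/L$. Each agent reports its copy from the last completed stage, or zero if there is none. The algorithm is linear and unacknowledged.

Let $\phi_k=\|\mathbf w_k-\mathbf x^\star\|_{L^2}$. Since $D\varepsilon_k\le1$, we have $(1+\varepsilon_k)^D-1\le2D\varepsilon_k$. Accumulating errors along the outgoing tree gives

$$\|\mathbf w_{k,i}-\mathbf w_k\|_{L^2}\le2D\varepsilon_k(\phi_k+R).\tag{11}$$

For the incoming tree, let $\bar{\mathbf g}_i$ be the sum of $r_j\nabla f_j(\mathbf w_{k,j})$ over the subtree of $i$. Let $b_i$ be the sum of the $L^2$ norms of these terms. One transmission gives

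$$\|\hat{\mathbf g}_j-\bar{\mathbf g}_j\|_{L^2}\le(1+\varepsilon_k)\|\mathbf g_j-\bar{\mathbf g}_j\|_{L^2}+\varepsilon_kb_j.$$

By induction, $\|\mathbf g_i-\bar{\mathbf g}_i\|_{L^2}\le((1+\varepsilon_k)^\ell-1)b_i$ when the subtree of $i$ has height $\ell$. Smoothness and (11) give

$$b_1\le3L(\phi_k+R),\qquad\|\bar{\mathbf g}_1-\nabla f(\mathbf w_k)\|_{L^2}\le2DL\varepsilon_k(\phi_k+R).$$

Hence $\|\mathbf g_1-\nabla f(\mathbf w_k)\|_{L^2}\le8DL\varepsilon_k(\phi_k+R)$. An exact gradient step of size $1/L$ contracts distances by the factor $1-1/\kappa$, so

$$\phi_{k+1}\le(1-1/\kappa)\phi_k+8D\varepsilon_k(\phi_k+R).$$

Since $\phi_0\le R$, induction gives $\phi_k\le R\gamma^k$. By (11), $\|\mathbf w_{k,i}-\mathbf x^\star\|_{L^2}\le2R\gamma^k$ for every $i$.

Summing a geometric series shows that stage $k$ ends by round $c_2\gamma^{-2k/\rho}$, where $c_2$ depends only on $p,\omega,\kappa,D$. If stage $k$ is the last one completed by round $T$, then $T<c_2\gamma^{-2(k+1)/\rho}$. As $\gamma\ge1/2$, each agent's mean squared error is at most

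$$4R^2\gamma^{2k}\le16R^2(c_2/T)^\rho.$$

If no stage is complete, then $T<c_2$ and the error is at most $R^2$, so the same bound holds. ■

*Proof of Corollary 1:* Theorem 3 gives the upper bound. The star has diameter two, so Theorem 2 in Case B gives the lower bound. ■

*Proof of Theorem 4:* (a) Let $S$ be the set of rounds whose new packet is delivered at least once. Put $a_t=0$ for rounds used for repetition. Repeated packets create no new vectors, so the proof of Lemma 2 applies with $S$ in place of $S_2$.

Condition on the quantizer draws. This fixes the code and the number $k_t$ of broadcasts of the packet created in round $t$, with $k_t=0$ if there is none. Distinct packets use distinct rounds. The events $\{t\in S\}$ are therefore independent, with $p_t=1-(1-p)^{k_t}$ and $\sum_tk_t\le T$. Take

$$k=\left\lfloor\frac{\ln T-3\ln\ln T}{\ln(1/(1-p))}\right\rfloor,\qquad q=\frac{(\ln T)^3}{T\ln\beta}.$$

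For large $T$, we have $k\ge1$ and $q\le1$. If $k_t\le k$, then $p_t\le1-(\ln T)^3/T\le\beta^{-q}$. Hence Proposition 1 applies with $M\le T/k$.

By (7) and Jensen's inequality, $(2\psi(T))^{-q}\le\mathbb E[\Delta_a(S)^{-q}\mid\mathcal A,\mathcal L]$. Since $\mathcal A$ is independent of $\mathcal L$,

$$\mathbb E\big[(2\psi(T))^{-q}\big]\le\beta^{qT/k}(T+1).$$

By Markov's inequality, with probability at least $1-1/(T+1)$,

$$\ln\frac1{\psi(T)}\le\ln2+\frac Tk\ln\beta+\frac{2\ln(T+1)}q=(1+o(1))\frac{\Lambda T}{\ln T}.$$

The $o(1)$ term depends only on $p,\omega$, and $T$.

(b) Let $k'=\lceil\ln T/\ln(1/(1-p))\rceil$. Agent 1 starts from $\mathbf u=-\nabla f_1(0)/2$ and runs (10) along a single path of length $\lfloor T/k'\rfloor$, broadcasting each packet $k'$ times. Some packet is lost entirely with probability at most $(T/k')(1-p)^{k'}\le1/k'$, which tends to zero. Otherwise,

$$\psi(T)\le\beta^{-\lfloor T/k'\rfloor}=e^{-(1-o(1))\Lambda T/\ln T}.\qquad■$$

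## IV. Numerical Examples

For linear algorithms with random sparsification, (1) becomes

$$\rho=\max\left\{1,\frac{\ln(1-k/d)}{\ln p}\right\}.$$

In the settings of Theorems 1 and 2, feedback therefore improves on $T^{-1}$ exactly when the fraction of packets lost is smaller than the fraction of coordinates kept. The table evaluates this formula for $\rho$; no simulation is involved.

| Coordinates kept | 1% loss | 5% loss | 20% loss |
|---|---|---|---|
| 1% | 1 | 1 | 1 |
| 10% | 10.48 | 2.05 | 1 |
| 50% | 68.97 | 13.51 | 3.11 |
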